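# Beyond Quadratics, Averaging and Acceleration Meet at the Golden Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider an $L$-smooth quadratic function with Hessian $H$, whose minimizer is within distance $R$ of the starting point. If the gradient noise has variance $V$ in the $H^{-1}$-norm, then $N$ gradients are known to give an error $O(LR^2/N^2+V/N)$. We extend this result to non-quadratic functions, with $H$ unknown and with no dependence on the dimension or on the smallest eigenvalue. When the Hessian stays between $H$ and $\kappa H$, we obtain the same bound multiplied by $\kappa$. Up to logarithms, this factor is necessary in the variance term. When the Hessian is only bounded below by $H$, we determine the minimax complexity at every noise level, again up to logarithms. Its exponents are built from Fibonacci numbers. The resulting rate is $N^{-1/\varphi}=N^{-0.618\ldots}$, where $\varphi$ is the golden ratio, in place of the previously known $N^{-1/2}$.

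## 1 Introduction

The error of a stochastic gradient method has two sources, the initial condition and the noise. Acceleration (Nesterov, 1983) reduces the first and averaging (Polyak and Juditsky, 1992) reduces the second. For smooth convex functions and noise of bounded Euclidean variance, the best possible combination has a noise term of order $N^{-1/2}$ (Lan, 2012).

In statistical problems the noise is often *structured*: it is small in the directions where the function is flat. For a quadratic function with Hessian $H$ and noise covariance $C$, the relevant quantity is then $V=\operatorname{tr}(CH^{-1})$. Flammarion and Bach (2015, Theorem 4 and Corollary 3) interpolated between averaging and acceleration, and obtained the error bound
$$\max\Big\{\frac{2LR^2}{N^2},\ \frac{5\sqrt{LR^2V}}{N},\ \frac{5V}{N}\Big\}.$$
Dieuleveut, Flammarion and Bach (2017) removed the middle term, stating their result for $C\preceq\sigma^2H$ and $V=\sigma^2d$. Both proofs diagonalize a linear recursion, and so apply only to quadratics. Flammarion and Bach asked for an extension to smooth functions.

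This paper determines which rates are attainable in that setting. It uses new algorithms built on one accelerated recursion, presented in Section 2. The contributions are as follows.

- In Section 3, we prove the bound $O(\kappa LR^2/N^2+\kappa V/N)$ for functions with $H\preceq f''\preceq\kappa H$. The quadratic rate is the case $\kappa=1$.
- In Section 4.2, we treat all functions with $H\preceq f''\preceq LI$. For large $N$, the error is $(LR^2)^{1/\varphi^2}(V/N)^{1/\varphi}$ up to logarithms, where $\varphi=(1+\sqrt5)/2$.
- In Section 4.3, we prove lower bounds for all randomized algorithms. Up to logarithms, they match the second result at every noise level, and they match the variance term of the first.

## 2 Accelerated Algorithms for Smooth Convex Functions

We minimize a differentiable function $f:\mathbb R^d\to\mathbb R$ with minimizer $\theta_*$, starting from a point $\theta_0$ with $\|\theta_0-\theta_*\|\le R$. Write $\|x\|_H^2=\langle x,Hx\rangle$ and $D_f(x,y)=f(x)-f(y)-\langle f'(y),x-y\rangle$. We assume that there is a matrix $H\succ0$, **not given to the algorithm**, with the following two properties.

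**(A1)** For all $x,y$, we have $\frac12\|x-y\|_H^2\le D_f(x,y)\le\frac L2\|x-y\|^2$.

**(A2)** A query at $x$ returns $f'(x)+\xi$. Conditionally on the past and on $x$, we have $\mathbb E\xi=0$ and $\mathbb E\|\xi\|_{H^{-1}}^2\le V$.

The eigenvalues of $H$ may be arbitrarily small. Since $H\preceq LI$, we have $\mathbb E\|\xi\|^2\le LV$. Section 3 uses a further assumption, with $\kappa\ge1$.

**(A3)** For all $x,y$, we have $D_f(x,y)\le\frac\kappa2\|x-y\|_H^2$.

For a target accuracy $\varepsilon$, set
$$Q=LR^2/\varepsilon,\qquad t=V/\varepsilon .$$
Let $\mathcal N_\kappa(Q,t)$ be the least $N$ such that, in every dimension, some randomized algorithm with $N$ queries achieves $\mathbb Ef(\hat\theta)-f(\theta_*)\le\varepsilon$ on all instances satisfying (A1)–(A3). The algorithm may know $L,R,V,\kappa$. We write $\mathcal N_\infty$ when (A3) is dropped. By rescaling, this complexity depends only on $(\kappa,Q,t)$, and it is nondecreasing in each.

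### 2.1 Examples

**Quadratic functions.** Here $\kappa=1$ and $V=\operatorname{tr}(CH^{-1})$.

**Generalized linear models.** Let $f(\theta)=\mathbb E\,\ell(\langle x,\theta\rangle)-\langle\theta,\mathbb E[yx]\rangle$, with $1\le\ell''\le\kappa$ and $|y|\le\sigma$. Consider the semi-stochastic oracle that replaces $\mathbb E[yx]$ by a single observation. Then (A1)–(A3) hold with $H=\mathbb E[xx^\top]$ and $V=\sigma^2d$.

**Perturbed quadratics.** Adding any smooth convex function to a quadratic preserves (A1), with a larger $L$, and preserves (A2). It need not leave a useful value of $\kappa$.

### 2.2 A common recursion

For a horizon $K$, let $a_k=2k/(K(K+1))$ and $A_k=a_1+\dots+a_k$. Then
$$A_0=0,\qquad A_K=1,\qquad a_k\le 2/K,\qquad a_k^2/A_k\le4/K^2,\qquad \textstyle\sum_ka_k^2\le2/K.$$
Starting from $x_0=z_0$, all our algorithms iterate
$$y_k=\frac{A_{k-1}x_{k-1}+a_kz_{k-1}}{A_k},\qquad x_k=\frac{A_{k-1}x_{k-1}+a_kw_k}{A_k}.\tag{1}$$
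They differ in how $(w_k,z_k)$ is computed from a gradient estimate $\hat g_k$ at $y_k$.

We will nest such recursions, which requires a guarantee that telescopes. Let $\phi=g+q$, where $g$ is accessed through noisy gradients and $q$ is a known quadratic function with Hessian $\mu I$, $\mu\ge0$. A **$(\rho,\delta)$-solver** for $\phi$ maps a point $z$ to a random pair $(x,z^+)$ such that, for every $u$,
$$\mathbb E\phi(x)-\phi(u)\le\frac\rho2\|z-u\|^2-\frac{\rho+\mu}2\,\mathbb E\|z^+-u\|^2+\delta.\tag{2}$$

Put $\rho_k=\rho+\mu A_k$. The **basic solver** runs (1) from $z$, with one noisy gradient $\hat g_k$ of $g$ per step and
$$w_k=z_k=\arg\min_w\ a_k\big(\langle\hat g_k,w\rangle+q(w)\big)+\frac{\rho_{k-1}}2\|w-z_{k-1}\|^2.$$
It returns $(x_K,z_K)$. This is the method of Lan (2012) and Ghadimi and Lan (2012). We reprove its guarantee in Appendix A, in the form that we need.

**Lemma 1.** *Suppose that $g$ is convex and $L$-smooth, and that the noise is conditionally centered with Euclidean variance at most $\sigma^2$. If $K^2\ge8L/\rho$, the basic solver is a $(\rho,\,2\sigma^2/(\rho K))$-solver.*

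Taking $\sigma^2=LV$ gives $\mathcal N_\infty=O(\sqrt Q+Qt)$ for $Q\ge1$. To our knowledge, this was the best available bound under (A1)–(A2). For quadratics, the corresponding bound is $O(\sqrt Q+t)$.

## 3 Convergence with Stable Hessians

### 3.1 The objective as its own mirror map

If $H$ were known, we could use it as a preconditioner. As a substitute, consider the dilated function $z\mapsto b^{-2}f(x_0+b(z-x_0))$. It satisfies the same curvature bounds as $f$, but its gradient noise is divided by $b$.

Let $f_\mu=f+\frac\mu2\|\cdot-\theta_0\|^2$. An **epoch of size $b\in\mathbb N^*$**, started at $x_0$, sets
$$\mu=\frac{L}{\kappa b^2},\qquad \omega(z)=\frac1{b^2}f_\mu\big(x_0+b(z-x_0)\big)+\frac{\kappa\mu}2\|z-x_0\|^2 .$$
It runs (1) for $K=\lceil28\kappa\rceil$ steps and returns $x_K$. Step $k$ has two parts.

1. Let $\hat g_k$ be the average of $b$ noisy gradients of $f_\mu$ at $y_k$.
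2. Run the basic solver from $z_{k-1}$ for $16b$ steps, with $\rho=\kappa\mu/32$, on
$$\Phi_k=\omega+32\kappa\sum_{i\le k}a_i\langle\hat g_i,\cdot\rangle.$$
Let $w_k=z_k$ be its first output.

In the second part, the dilated copy of $f$ plays the role of $g$, and the remaining terms form $q$.

The full algorithm begins with $\lceil3\kappa\rceil$ steps of the basic solver on $f_{L/\kappa}$, from $\theta_0$ and with $\rho=L/\kappa$. It then runs epochs of sizes $2,4,\dots,2^j$, each started at the previous output. Here $j$ is the largest integer with $1000\kappa2^j\le N$. If $N<1000\kappa$, it instead runs $N$ steps of the basic solver on $f$, with $\rho=8L/N$.

### 3.2 General bound

The following theorem is proved in Appendix B.

**Theorem 1 (Stable Hessians).** *Under (A1)–(A3), for every $N\ge1$, this algorithm uses at most $N$ queries and satisfies*
$$\mathbb Ef(\hat\theta)-f(\theta_*)\le c\,\kappa\Big(\frac{LR^2}{N^2}+\frac VN\Big),$$
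*where $c$ is a universal constant.*

Several comments are in order.

- For bounded $\kappa$, both terms of the quadratic rate are preserved. No third derivative is needed.
- For a quadratic $f$, the output is affine in the noise, with deterministic coefficients. Its risk therefore depends only on the first two moments of the noise. The bound thus also holds for the merely uncorrelated noise of Flammarion and Bach (2015).
- The algorithm stores $O(1)$ vectors and does not need $R$ or $V$. We have not tried to make $c$ small.
- Dilation can produce queries far from $\theta_*$. The proof uses the fact that (A2) holds at every point.

## 4 Smooth Convex Optimization with Structured Noise

We now drop (A3). Dilation is no longer safe, because $f$ may be much steeper beyond $\theta_*$ than before it.

Let $F_0=0,F_1=1,F_2=1,\dots$ be the Fibonacci numbers. For $Q,t>0$, define
$$\Psi(Q,t)=\sup_{j\ge0}\Psi_j(Q,t),\qquad \Psi_j(Q,t)=\Big(Q^{F_{2j}+1}\,t^{F_{2j+1}-1}\Big)^{1/(F_{2j+1}+1)}.$$
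The first terms are
$$Q^{1/2},\qquad Q^{2/3}t^{1/3},\qquad Q^{2/3}t^{2/3},\qquad Q^{9/14}t^{6/7},$$
and the sequence converges to $Q^{1/\varphi}t$. Both the algorithm and the lower bound iterate the map $(Q,t)\mapsto(Q',t')$ given by
$$n=\Psi(Q,t),\qquad r=t\sqrt Q/n,\qquad Q'=r\sqrt Q,\qquad t'=rt.\tag{3}$$
Its properties are proved in Appendix C.1.

**Lemma 2.** *Let $Q\ge1$ and $t>0$.*

1. *We have $\max\{\sqrt Q,Q^{1/\varphi}t\}\le n\le\max\{\sqrt Q,Qt\}$. Moreover, $\Psi(cQ,c't)\le cc'n$ for $c,c'\ge1$.*
2. *We have $r\le1$, $Q'\le Q^{1/\varphi^2}$ and $\Psi(Q',t')\le n/\sqrt Q$. If $n>\sqrt Q$, the last inequality is an equality and $Q'\ge1$.*
3. *If $t\ge Q^{1/5}$, then $n=Q^{1/\varphi}t$.*

### 4.1 A recursive solver

We split $g=(1-s)g+sg$ and linearize only the first part. The second part stays inside the proximal step, where its curvature damps the noise in the geometry of $H$. That step is a problem of the same kind, with smaller parameters, so we solve it recursively.

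Let $g$ satisfy (A1)–(A2), and suppose that $Q\ge2$, $L/\rho\le Q$ and $V/\delta\le t$. Using the notation (3), the procedure $\mathrm{Rec}(Q,t)$ for $\phi=g+q$ is defined as follows.

If $Q'<2$, it runs the basic solver for $\lceil4n\rceil$ steps. Otherwise it sets $s=r/4$, runs (1) for $K=\lceil\sqrt{10Q}\,\rceil$ steps and returns $(x_K,z_K)$. Step $k$ has two parts.

1. Let $\hat g_k$ be the average of $b=\lceil16t/r\rceil$ noisy gradients of $g$ at $y_k$, and put $\rho_k'=\rho_{k-1}/(5a_k)$.
2. Let $(w_k,z_k)$ be the output of $\mathrm{Rec}(Q',t')$, started at $z_{k-1}$ with parameters $(\rho'_k,\delta/4)$, on
$$\phi_k=sg+q+(1-s)\langle\hat g_k,\cdot\rangle+2\rho_k'\|\cdot-z_{k-1}\|^2 .$$

To minimize $f$, we call $\mathrm{Rec}(Q,2t)$ from $\theta_0$, with $g=f$, $q=0$, $\rho=\varepsilon/R^2$ and $\delta=\varepsilon/2$.

### 4.2 Convergence result

The next theorem is proved in Appendix C.2.

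**Theorem 2 (All smooth convex functions).** *Assume (A1)–(A2), with $Q\ge2$ and $t>0$. The recursive solver reaches expected error at most $\varepsilon$ within $60(\log_2Q)^2\,\Psi(Q,t)$ queries.*

We note three features of this result.

- When $t\le Q^{-1/2}$, we have $\Psi=\sqrt Q$, which is the noiseless accelerated complexity. When $t\ge Q^{1/5}$, the known bound $Qt$ improves to $Q^{0.618\ldots}t$, up to logarithms.
- The origin of the golden ratio can be seen informally by positing a cost $Q^at$. The batches cost about $\sqrt Q\,t/r$, and the recursive calls about $\sqrt Q\,(r\sqrt Q)^a\,rt$. Setting both equal to $Q^at$ gives $a^2+a=1$.
- The recursion has depth $O(\log\log Q)$ and stores $O(1)$ vectors per level. All its coefficients are fixed in advance.

### 4.3 Lower bounds

Neither the exponents in $\Psi$ nor the factor $\kappa$ on the variance can be improved. The proof is in Appendix D.

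**Theorem 3 (Optimality).** *There is a universal constant $c_0$ such that, for every $t>0$,*
$$\mathcal N_\infty(Q,t)\ge\frac{\Psi(Q,t)}{(\log Q)^{16}}\quad\text{if }Q\ge c_0,\qquad\qquad \mathcal N_\kappa(Q,t)\ge\frac{\kappa t}{(\log\kappa)^{16}}\quad\text{if }c_0\le\kappa\le\sqrt Q.$$

Combining Theorems 2 and 3 with Lemma 2(3) gives the rate.

**Corollary 1.** *Fix $L,R,V>0$. As $N\to\infty$, the dimension-free minimax error under (A1)–(A2) equals*
$$(LR^2)^{1/\varphi^2}\,(V/N)^{1/\varphi}$$
*up to powers of $\log N$.*

Two points clarify the scope of these lower bounds.

- They measure the cost of not knowing $H$. If $H$ is known, one can apply the strongly convex method of Ghadimi and Lan (2013) to $f_\mu$, with $\mu=\varepsilon/R^2$, in the norm of $H+\mu I$. This needs $\sqrt Q+t$ queries, up to a logarithm.
- The hard instances are high-dimensional, and their noise covariance depends on the query, as (A2) allows. By Theorem 1, such noise does not change the rate on quadratics. We do not prove the lower bounds for noise whose covariance is dominated by one fixed $C$ with $\operatorname{tr}(CH^{-1})\le V$. Both upper bounds do cover that case.

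### 4.4 Related work

**Quadratic functions.** The closest results are those of Flammarion and Bach (2015) and Dieuleveut et al. (2017). Jain et al. (2018) and Varre and Flammarion (2022) handle the multiplicative noise of least squares. That noise grows with the query and is not covered by (A2).

**Fast rates with richer oracles.** Bach and Moulines (2013) reach $O(1/N)$ for logistic regression using Hessian–vector products. Frostig et al. (2015) and Jiang and Pananjady (2026) treat strongly convex problems by evaluating the same sample at several points. Chen, Ding and Fang (2026) study generalized linear prediction with losses of bounded curvature ratio. Like the algorithm of Section 3, their method nests two accelerated loops. It obtains its geometry from the observed feature vectors, which our oracle does not reveal.

**Algorithmic tools.** Inner solvers with two outputs and a telescoping guarantee come from gradient sliding (Lan, 2016; Lan and Ouyang, 2022). Section 3 uses accelerated dual averaging (Xiao, 2010) and decreasing regularization (Allen-Zhu and Hazan, 2016). Assumption (A3) is a global form of the Hessian stability of Karimireddy et al. (2018). Extrapolated queries appear in Flammarion and Bach's rewriting of averaging and in Arnold et al. (2019). The ingredient added here is the use of a dilated or down-weighted copy of $f$ in place of the unknown metric.

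**Minimax convergence rates.** Our lower bound builds on chain functions (Nesterov, 2004), random rotations (Woodworth and Srebro, 2016), and oracles that reveal a new coordinate with small probability (Arjevani et al., 2023). To these we add a link function that provides curvature at all scales, and a tree of chains on which the oracle displaces gradient components.

## 5 Conclusion

The joint rate of averaging and acceleration extends to functions with stable Hessians. For general smooth convex functions, structured noise still helps, and the exponent of the optimal rate is $1/\varphi$.

Three questions remain. We do not know whether the factor $\kappa$ is needed in the bias term of Theorem 1. The logarithmic factors in Theorems 2 and 3 do not match. Finally, noise that is independent of the query might allow a faster rate.

## A Proofs of Section 2

All iterates are square integrable, since the updates are linear and the gradients are Lipschitz. For nested solvers we apply (2) conditionally, so $u$ may depend on everything that precedes the call.

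For any differentiable convex $g$ and any $u$, recursion (1) satisfies
$$A_kg(x_k)-A_{k-1}g(x_{k-1})-a_kg(u)\le a_k\langle g'(y_k),w_k-u\rangle+A_kD_g(x_k,y_k).\tag{4}$$
To see this, let $l\le g$ be the tangent of $g$ at $y_k$. Then
$$A_kg(x_k)=A_{k-1}l(x_{k-1})+a_kl(w_k)+A_kD_g(x_k,y_k),$$
and $l(w_k)=l(u)+\langle g'(y_k),w_k-u\rangle$.

Moreover, $x_k-y_k=(a_k/A_k)(w_k-z_{k-1})$. If $g$ is $L$-smooth in some norm, then in that norm
$$A_kD_g(x_k,y_k)\le\frac{2L}{K^2}\|w_k-z_{k-1}\|^2.\tag{5}$$

**Proof of Lemma 1.** The problem defining $z_k$ is $\rho_k$-strongly convex. Hence
$$a_k\big(\langle\hat g_k,z_k-u\rangle+q(z_k)-q(u)\big)\le\frac{\rho_{k-1}}2\|z_{k-1}-u\|^2-\frac{\rho_k}2\|z_k-u\|^2-\frac\rho2\|z_k-z_{k-1}\|^2 .$$
The noise $\xi_k=\hat g_k-g'(y_k)$ satisfies
$$a_k\mathbb E\langle\xi_k,u-z_k\rangle=a_k\mathbb E\langle\xi_k,z_{k-1}-z_k\rangle\le\frac{a_k^2\sigma^2}\rho+\frac\rho4\mathbb E\|z_k-z_{k-1}\|^2.$$
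Combine these inequalities with (4), (5), the convexity of $q$ and $2L/K^2\le\rho/4$. The terms in $\|z_k-z_{k-1}\|^2$ cancel. Summing over $k$ gives (2) with $\delta=2\sigma^2/(\rho K)$. ∎

## B Proof of Theorem 1

### B.1 One epoch

Let $u=\arg\min f_\mu$ and $\Delta=f_\mu(x_0)-f_\mu(u)$. We show that an epoch of size $b$ satisfies
$$\mathbb Ef_\mu(x_K)-f_\mu(u)\le\Delta/8+16V/b.\tag{6}$$

Put $G=H+\kappa\mu I$ and $\Gamma=32\kappa$. In the $G$-norm, each $\Phi_k$ is $1$-strongly convex and $f_\mu$ is $\kappa$-smooth. With $\Phi_0=\omega$, define
$$z_k^*=\arg\min\Phi_k,\qquad \Delta_k=\mathbb E[\Phi_k(z_k)-\Phi_k(z_k^*)],\qquad d_k=\mathbb E\|z_k-z_{k-1}\|_G^2 .$$
Strong convexity gives $\mathbb E\|z_k-z_k^*\|_G^2\le2\Delta_k$.

**The mirror map.** Since $\omega'(x_0)=f_\mu'(x_0)/b$, we have
$$\Delta_0\le\tfrac12\|f'_\mu(x_0)\|_{G^{-1}}^2\le\kappa\Delta.$$
Since $\langle f_\mu'(x_0),u-x_0\rangle\le0$, assumptions (A3) and (A1) give
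$$\omega(u)-\omega(x_0)\le\kappa\|u-x_0\|_{H+\mu I}^2\le2\kappa\Delta .$$

**The inner solves.** The dilated copy of $f$ is $L$-smooth, and its noise has Euclidean variance at most $LV/b^2$. Lemma 1, with $\rho=L/(32b^2)$ and $16b$ steps, gives
$$\Delta_k\le\frac{\kappa\mu}{64}\mathbb E\|z_{k-1}-z_k^*\|^2+\frac{4V}b\le\frac{d_k+2\Delta_k}{32}+\frac{4V}b.$$
Thus $2\Delta_k\le d_k/15+9V/b$ for $k\ge1$.

**The outer loop.** By strong convexity,
$$\mathbb E[\Phi_{k-1}(z_k)-\Phi_{k-1}(z_{k-1})]\ge\tfrac12\mathbb E\|z_k-z^*_{k-1}\|_G^2-\Delta_{k-1}\ge d_k/4-2\Delta_{k-1}.$$
We also have $\mathbb E\Phi_K(z_K)\le\mathbb E\Phi_K(u)+\Delta_K$. Insert both bounds in the identity
$$\Gamma\sum_ka_k\langle\hat g_k,z_k\rangle=\Phi_K(z_K)-\omega(x_0)-\sum_k\big[\Phi_{k-1}(z_k)-\Phi_{k-1}(z_{k-1})\big].$$
Since $\frac14-\frac1{15}\ge\frac16$, we obtain
$$\Gamma\sum_ka_k\mathbb E\langle\hat g_k,z_k-u\rangle\le4\kappa\Delta+\frac{9KV}b-\frac16\sum_kd_k.$$

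The error $e_k=f_\mu'(y_k)-\hat g_k$ is conditionally centered, and $\mathbb E\|e_k\|^2_{G^{-1}}\le V/b$. Therefore
$$\Gamma a_k\mathbb E\langle e_k,z_k-u\rangle=\Gamma a_k\mathbb E\langle e_k,z_k-z_{k-1}\rangle\le d_k/12+3\Gamma^2a_k^2V/b .$$

Now sum (4) for $f_\mu$, and use (5) in the $G$-norm. As $2\Gamma\kappa/K^2\le1/12$, the terms in $d_k$ cancel. This leaves
$$\mathbb Ef_\mu(x_K)-f_\mu(u)\le\frac{4\kappa\Delta}\Gamma+\Big(\frac{9K}\Gamma+\frac{6\Gamma}K\Big)\frac Vb .$$
Since $28\kappa\le K\le29\kappa$, this proves (6).

### B.2 Chaining the epochs

Let $\mu_j=L/(\kappa4^j)$. Let $E_j$ be the expected suboptimality for $f_{\mu_j}$ after the epoch of size $2^j$, where $j=0$ refers to the initial run.

The minimizer of $f_\mu$ lies within distance $R$ of $\theta_0$. Lemma 1 therefore gives $E_0\le\mu_0R^2/2+V$. Also $0\le\min f_\mu-f(\theta_*)\le\mu R^2/2$, and $f_{\mu_j}\le f_{\mu_{j-1}}$. So (6) yields
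$$E_j\le\tfrac18\big(E_{j-1}+\mu_{j-1}R^2/2\big)+16V2^{-j}.$$
By induction, $E_j\le\mu_jR^2/2+22V2^{-j}$. The expected error on $f$ is then at most
$$\frac{LR^2}{\kappa4^j}+\frac{22V}{2^j}.$$

An epoch uses $17Kb\le493\kappa b$ queries, so the total is at most $1000\kappa2^j\le N$. The choice of $j$ gives $2^j>N/(2000\kappa)$, which proves the theorem for $N\ge1000\kappa$. For smaller $N$, Lemma 1 bounds the error by $4LR^2/N+V/4$, which suffices. ∎

## C Proofs of the Upper Bound in Section 4

### C.1 Proof of Lemma 2

Write $\Psi_j=Q^{\alpha_j}t^{\gamma_j}$. Both exponents lie in $[0,1]$, which gives the scaling inequality. The lower bounds on $n$ come from $j=0$ and $j\to\infty$. Since $F_{2j}+1\le F_{2j+1}$, we have $\alpha_j\le(1+\gamma_j)/2$. Hence $\Psi_j\le(Qt)^{\gamma_j}(\sqrt Q)^{1-\gamma_j}$, which completes part 1.

The bounds on $r$ and $Q'=Qt/n$ follow from part 1. Using $F_{2j+3}=F_{2j}+2F_{2j+1}$, substitution of (3) gives
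$$\Big(\frac{\Psi_j(Q',t')}{n/\sqrt Q}\Big)^{F_{2j+1}+1}=\Big(\frac{\Psi_{j+1}(Q,t)}n\Big)^{F_{2j+3}+1}.$$
The right side is at most $1$, so $\Psi(Q',t')\le n/\sqrt Q$. If $n>\sqrt Q$, then $\sup_{j\ge0}\Psi_{j+1}(Q,t)=n$. The ratio of the two exponents in the display lies in $[1,3]$, so equality follows. This proves part 2.

Finally, $F_{2j}\le F_{2j+1}/\varphi$ gives
$$\big(\Psi_j/(Q^{1/\varphi}t)\big)^{F_{2j+1}+1}\le Q^{1/\varphi^2}t^{-2}.$$
Part 3 follows because $1/\varphi^2<2/5$. ∎

### C.2 Proof of Theorem 2

We show that $\mathrm{Rec}(Q,t)$ is a $(\rho,\delta)$-solver that uses at most $30(\log_2Q)^2n$ queries. The theorem then follows from (2) with $u=\theta_*$ and from $\Psi(Q,2t)\le2\Psi(Q,t)$. We use induction on the recursion depth, which is finite by Lemma 2(2).

**Base case.** If $Q'<2$, then $Qt<2n$, so $\lceil4n\rceil\ge\max\{\sqrt{8Q},2Qt\}$. Lemma 1 with $\sigma^2=LV$ gives (2). The cost is at most $5n$.

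**The recursive calls are valid.** Assume now that $Q'\ge2$. The function $sg$ satisfies (A1)–(A2) with parameters $(sH,sL,sV)$. Moreover,
$$\frac{sL}{\rho'_k}\le\frac{10sQ}K\le Q',\qquad\frac{sV}{\delta/4}\le t'.$$
So the induction hypothesis applies.

Fix $k$, and write
$$\rho'=\rho'_k,\qquad e=(1-s)\big(\hat g_k-g'(y_k)\big),\qquad X=-\mathbb E\langle e,w_k\rangle,\qquad d_k=\mathbb E\|w_k-z_{k-1}\|^2,$$
$$\ell=sg+q+(1-s)\langle g'(y_k),\cdot\rangle,\qquad \phi^\circ=\ell+2\rho'\|\cdot-z_{k-1}\|^2.$$
Then $\phi_k=\phi^\circ+\langle e,\cdot\rangle$. If $v$ is determined before the $k$-th batch, then $\mathbb E\langle e,v\rangle=0$. For such $v$, the guarantee (2) of the inner call reads
$$\mathbb E[\phi^\circ(w_k)-\phi^\circ(v)]\le\frac{\rho'}2\mathbb E\|z_{k-1}-v\|^2-\frac{5\rho'+\mu}2\mathbb E\|z_k-v\|^2+\frac\delta4+X.\tag{7}$$

**The noise term.** Take $v=w^\circ:=\arg\min\phi^\circ$ in (7). Strong convexity of $\phi^\circ$ gives
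$$\frac s2\mathbb E\|w_k-w^\circ\|_H^2+2\rho'\mathbb E\|w_k-w^\circ\|^2\le\rho'd_k+\rho'\mathbb E\|w_k-w^\circ\|^2+\frac\delta4+X .$$
On the other hand, Young's inequality gives
$$2X=2\mathbb E\langle e,w^\circ-w_k\rangle\le\frac s2\mathbb E\|w_k-w^\circ\|_H^2+\frac{2V}{sb}.$$
The choice of $b$ ensures $2V/(sb)\le\delta/2$. The two displays together imply
$$X\le\rho'd_k+3\delta/4.$$

**Telescoping.** Take $v=u$ in (7), insert the bound on $X$, and multiply by $a_k$. Since $5a_k\rho'=\rho_{k-1}\ge\rho$, we get
$$a_k\mathbb E[\ell(w_k)-\ell(u)]\le\frac{\rho_{k-1}}2\mathbb E\|z_{k-1}-u\|^2-\frac{\rho_k}2\mathbb E\|z_k-u\|^2-\frac\rho5d_k+a_k\delta .$$
Next apply (4) and (5) to $(1-s)g$, and convexity to $sg+q$:
$$\mathbb E[A_k\phi(x_k)-A_{k-1}\phi(x_{k-1})]-a_k\phi(u)\le a_k\mathbb E[\ell(w_k)-\ell(u)]+\frac{2L}{K^2}d_k .$$
As $2L/K^2\le\rho/5$, summing over $k$ proves (2).

**Cost.** We have $K\le4\sqrt Q$ and $b\le17n/\sqrt Q$. By Lemma 2(2) and the induction hypothesis, the number of queries is at most
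$$68n+120(\log_2Q')^2n\le188\,\varphi^{-4}(\log_2Q)^2n\le30(\log_2Q)^2n.\qquad∎$$

## D Lower Bound

In this appendix, $c$ denotes universal constants, and $g''[h]=\langle h,g''h\rangle$. All our functions have Lipschitz gradients. For such functions, Hessian bounds that hold almost everywhere imply the corresponding bounds on $D_g$, by mollification.

**Proposition 1.** *Let $J\ge0$ and $t>0$. Let $K_0,\dots,K_J$ be positive integers with $K_J\ge2$, and let $1=\beta_0\le\dots\le\beta_J=\beta_{J+1}$. Put $P_i=K_0\cdots K_i$, and suppose that $\beta_iK_iP_i\le\bar Q$ for all $i\le J$. Define*
$$m=1+\lfloor\log_2\bar Q\rfloor,\qquad \Lambda=c(J+1)^2m^6,\qquad \bar n=\min_{i\le J}P_i\max\Big\{1,\frac{t\beta_{i+1}}{\beta_i^2}\Big\}.$$
*Then $\mathcal N_\infty(\Lambda\bar Q,\Lambda t)\ge\bar n/(8(J+2)^2)$. If $J=0$, the same bound holds for $\mathcal N_\kappa$ with $\kappa=\Lambda K_0$.*

**Outline.** We build a chain of coordinates and attach a stiffer chain to each of them, recursively. The oracle usually moves the gradient component of an undiscovered coordinate onto a discovered one. This costs little variance, because stiff chains join the two coordinates. Sections D.1–D.5 prove the proposition, and Section D.6 chooses its parameters.

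### D.1 A link function

Define $S_K(h_1,h_2)=\min\{K(h_1-h_2)^2,\ |h_1-h_2|(|h_1|+|h_2|)\}$.

**Lemma 3.** *For each integer $1\le K\le\bar Q$, there is a convex function $W_K\ge0$ on $\mathbb R^2$, with Lipschitz gradient, such that:*

1. *$W_K(y,y)=0$ for $|y|\le1$;*
2. *$|\partial_2W_K(y,0)|\le20m$ for all $y\in\mathbb R$;*
3. *outside finitely many ellipses and two lines parallel to the diagonal,*
$$\tfrac16S_K(h_1,h_2)\le W_K''[h]\le3K(h_1-h_2)^2+3\|h\|^2 .$$

*Proof.* Let $\chi$ be the Huber function that equals $x^2/2$ on $[-10,10]$ and is affine on each side. Let $\tau$ range over the powers of two in $[1/K,1]$, and set
$$W_K(y)=\frac{\chi(K(y_1-y_2))}K+\sum_\tau\tau\,\chi\Big(\Big(\sqrt{(y_1-y_2)^2/\tau^2+y_1^2}-1\Big)_+\Big)+\frac12(\|y\|-2)_+^2 .$$
Part 1 is immediate. For part 2, the last term contributes nothing at $y_2=0$. There are at most $m+1$ other terms, and each contributes at most $10$.

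A radial function $\psi(\|x\|)$ has Hessian eigenvalues $\psi''$ and $\psi'/\|x\|$. For the profiles used here, these lie in $[0,1]$. Hence
$$W_K''[h]\le K(h_1-h_2)^2+\sum_\tau\big((h_1-h_2)^2/\tau+\tau h_1^2\big)+\|h\|^2,$$
which gives the upper bound. For the lower bound there are three cases.

- If $\|y\|\ge3$, the last term contributes at least $\|h\|^2/3\ge S_K/6$.
- If $|y_1-y_2|<10/K$, the first term contributes $K(h_1-h_2)^2$.
- Otherwise, let $\tau$ be the largest power of two not exceeding $\min\{1,|y_1-y_2|/2\}$. Then $2\le|y_1-y_2|/\tau\le5$, so $\tau\ge1/K$. The corresponding radius lies in $[2,6]$, where both eigenvalues are at least $1/2$. This term contributes at least
$$\tfrac12\big((h_1-h_2)^2/\tau+\tau h_1^2\big)\ge\max\big\{|h_1-h_2||h_1|,\ \tfrac12(h_1-h_2)^2\big\}\ge S_K/4.$$
The last step uses $|h_1|+|h_2|\le2|h_1|+|h_1-h_2|$. ∎

We next convert $S_K$ into a fixed quadratic form, using the dyadic decomposition familiar from the Rademacher–Menshov inequality. For $h=(h_0,\dots,h_K)$, let $\Sigma(h)$ be the sum of $(h_q-h_p)^2$ over all dyadic intervals $[p,q]=[j2^l,(j+1)2^l]\subset[0,K]$ with $l\ge0$.

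**Lemma 4.** *For all $0\le p<q\le K$,*
$$(h_q-h_p)^2\le2m\,\Sigma(h),\qquad\text{and}\qquad \Sigma(h)\le16m\sum_{k=1}^KS_K(h_{k-1},h_k).$$

*Proof.* Every interval splits into at most $2m$ dyadic ones, which gives the first bound. There are at most $m$ scales. For the second bound, it thus suffices to show that
$$D^2\le16\sum_{p<k\le q}S_K(h_{k-1},h_k),\qquad\text{where }D=|h_q-h_p|.$$

At least half of the segment between $h_p$ and $h_q$ lies outside $(-D/4,D/4)$. The steps with $|h_{k-1}|+|h_k|\ge D/4$ cover that part, so their total length $\sum|h_k-h_{k-1}|$ is at least $D/2$. Split these steps into two classes, according to which term attains the minimum in $S_K$. One class has total length at least $D/4$. It contributes at least $D^2/16$, by Cauchy–Schwarz for the first class and directly for the second. ∎

### D.2 A tree of chains

The path of level $0$ consists of a special vertex $0$ followed by $K_0$ vertices of level $0$. For each vertex $v$ of level $i<J$, we add a path of level $i+1$. It consists of $K_{i+1}$ new vertices of level $i+1$, called the children of $v$, followed by $v$ itself. Thus there are $P_i$ vertices of level $i$, and each path of level $i$ has $K_i$ edges.

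Let $B(v)$ consist of $v$ and its descendants. Number the non-special vertices $1,\dots,M$ in post-order: siblings are taken in path order, and each vertex comes just after its descendants. Every edge $(v,v')$ then has $v<v'$, and $M$ is the last vertex of level $0$. If $v$ has level $i$, then $|B(v)|\le M/P_i$.

For $y,h\in\mathbb R^M$, we use the conventions $y_0=1$ and $h_0=0$. With $i(\pi)$ denoting the level of a path $\pi$, define
$$f_0(y)=\sum_{\pi}\beta_{i(\pi)}\sum_{(v,v')\in\pi}W_{K_{i(\pi)}}(y_v,y_{v'}),\qquad \|h\|_{H_0}^2=\sum_\pi\frac{\beta_{i(\pi)}}{96m}\,\Sigma(h|_\pi).$$
The graph is connected, so $H_0\succ0$. Lemmas 3 and 4 give $f_0''\succeq H_0$ almost everywhere and $\min f_0=f_0(\mathbf 1)=0$.

Give each vertex of level $i$ the weight $w_v=1/P_i$, and put $\|h\|_w^2=\sum_vw_vh_v^2$. We have $W_K''\preceq9KI$, and each vertex meets at most three edges. Together with $\beta_iK_iP_i\le\bar Q$, this gives
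$$f_0''[h]\le27\bar Q\|h\|_w^2,\qquad \|\mathbf 1\|_w^2=J+1.$$

Call $k\ge1$ a **stop** if $k=M$, or if $k$ and $k+1$ both have level $J$. In the latter case they are consecutive on the same path. Since $K_J\ge2$, vertex $1$ is a stop. Also, every vertex $v$ has a stop in $[v,v+J+1]$: after climbing through at most $J$ ancestors, the numbering either ends or reaches the first leaf of a new block.

Fix a stop $k<M$, and consider the edges $(v,v')$ with $v\le k<v'$. None joins a last child to its parent, since that would force $v'=k+1$ to have level less than $J$. For every other edge, $\{v+1,\dots,v'\}=B(v')$. So there is at most one crossing edge of each level $i$. We denote its head by $v_i$. It satisfies
$$k+1\in B(v_i),\qquad v_i-k\le M/P_i.$$

For $i<J$, we also have $k\in B(v_i)$. Then $k$ is joined to $v_i$ through one path of each level $i+1,\dots,J$. For $i=J$, they are joined by an edge of level $J$. In both cases, Lemma 4 and Cauchy–Schwarz give
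$$(h_{v_i}-h_k)^2\le\frac{192(J+1)m^2}{\beta_{i+1}}\|h\|^2_{H_0}.\tag{8}$$

### D.3 Embedding in high dimension

Let $u_1,\dots,u_M$ be orthonormal vectors in $\mathbb R^d$. Put $\nu_v=u_v/\sqrt{w_v}$ and $y(x)=(\langle\nu_v,x\rangle)_v$. Let $x^\perp$ be the component of $x$ orthogonal to all the $u_v$. Define
$$\lambda=\max_{h\ne0}\frac{\|h\|_{H_0}^2}{\|h\|_w^2}\le27\bar Q,\qquad E(y)=f_0(y)-\frac\lambda2\|y\|_w^2 .$$

Fix a smooth $\psi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. For $T\ge1$, let $\zeta(x)=\psi(T^{-1}\log\|x\|)$, with $\zeta(0)=1$. Our instance is
$$f(x)=\frac\lambda2\|x\|^2+\zeta(x)E(y(x)),\qquad \|h\|_H^2=\tfrac12\big(\|y(h)\|_{H_0}^2+\lambda\|h^\perp\|^2\big),\qquad\theta_0=0.$$
The cutoff makes very large queries uninformative.

The function $E$ grows at most quadratically, and its gradient at most linearly. Also $\|\zeta'\|\le c/(T\|x\|)$ and $\|\zeta''\|\le c/(T\|x\|^2)$. Therefore, almost everywhere,
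$$f''[h]=\zeta\big(f_0''[y(h)]+\lambda\|h^\perp\|^2\big)+(1-\zeta)\lambda\|h\|^2+O(1/T)\|h\|^2.\tag{9}$$
The first two terms together are at least $2\|h\|_H^2$. Neither the implied constant nor the smallest eigenvalue of $H$ depends on $d$.

We may thus fix a large $T$, independently of $d$, such that $H\preceq f''\preceq28\bar QI$. For large $T$, the minimizer is $\theta_*=\sum_v\sqrt{w_v}\,u_v$, with $f(\theta_*)=0$ and $\|\theta_*\|^2=J+1$. Moreover,
$$f(x)-f(\theta_*)\ge\frac1{3072m^2}\qquad\text{if }|y_M(x)|\le\tfrac12\ \text{ or }\ \|x\|\ge e^{2T}.\tag{10}$$
The first case follows from (A1) and Lemma 4, applied to the path of level $0$. The second holds for large $T$, because there $f(x)=\lambda\|x\|^2/2$.

When $J=0$, we have $\sum_vh_v^2\le2mK_0\Sigma(h)$ and $\Sigma(h)\le4m\sum_vh_v^2$. With Lemma 3(3), these bound both $f_0''[h]$ and $\lambda\|h\|_w^2$ by $cm^2K_0\|h\|_{H_0}^2$. By (9), assumption (A3) then holds with $\kappa=cm^2K_0$.

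### D.4 The oracle

Fix a small $\eta\in(0,1/2]$. Given a query $x$, let $k$ be the smallest stop such that $|y_v(x)|\le\eta$ for all $v>k$. Let $\bar y$ be $y(x)$ with those coordinates set to zero, and put
$$\bar g=\lambda x+E(\bar y)\zeta'(x)+\zeta(x)\sum_v\partial_vE(\bar y)\,\nu_v .$$
Since $\zeta$ has bounded support, $\|f'(x)-\bar g\|_{H^{-1}}\le C_1\eta$, where $C_1$ does not depend on $x$, $d$ or $\eta$.

Recall that $W_K'(0,0)=0$. Among the vertices $v>k$, the derivative $\partial_vE(\bar y)$ can therefore be nonzero only at the heads $v_i$. Call these derivatives $g_i$. Lemma 3(2) gives $|g_i|\le20m\beta_i$.

At each query, draw independent Bernoulli variables $Z_0,\dots,Z_J$ and $Z$, with means
$$\mathbb EZ_i=p_i:=\min\{1,\beta_i^2/(t\beta_{i+1})\},\qquad \mathbb EZ=\eta.$$
The oracle returns
$$\hat g=\bar g+\zeta(x)\sum_i\Big(\frac{Z_i}{p_i}-1\Big)g_i(\nu_{v_i}-\nu_k)+\frac Z\eta\big(f'(x)-\bar g\big),$$
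where the sum runs over the levels that have a crossing edge.

This estimate is unbiased. By (8), $\|\nu_{v_i}-\nu_k\|^2_{H^{-1}}\le384(J+1)m^2/\beta_{i+1}$. Also $(1-p_i)/p_i\le t\beta_{i+1}/\beta_i^2$. For small enough $\eta$, it follows that
$$\mathbb E\|\hat g-f'(x)\|_{H^{-1}}^2\le\sum_i\frac{1-p_i}{p_i}\,g_i^2\|\nu_{v_i}-\nu_k\|_{H^{-1}}^2+C_1^2\eta\le c(J+1)^2m^4t .\tag{11}$$

If $Z=Z_i=0$, the terms in $\nu_{v_i}$ cancel. Hence, given $x$, $k$ and the Bernoulli variables, an answer with $Z=0$ depends only on $u_1,\dots,u_k$ and on those $u_{v_i}$ with $Z_i=1$.

### D.5 Proof of Proposition 1

Consider an algorithm with $N\le\bar n/(8(J+2)^2)$ queries, and draw the frame $(u_v)$ uniformly at random. Let $Z_{l,i}$ be the variable $Z_i$ at query $l$. Set $k_0=1$, and let $k_l$ be the smallest stop that is at least
$$\min\Big\{M,\ k_{l-1}+\sum_iZ_{l,i}\lfloor M/P_i\rfloor\Big\}.$$
Then $k_l-k_{l-1}\le(J+2)\sum_iZ_{l,i}M/P_i$. Since $p_i\le P_i/\bar n$, we get $\mathbb E[k_N-1]\le M/8$. As $M\ge2$, Markov's inequality gives $\mathbb P(k_N=M)\le1/4$.

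Now define an idealized run with the same randomness. At query $l$, the oracle sets $Z=0$. It takes for $k$ the smallest stop such that $|y_v(x)|\le\eta$ for all $k<v\le k_{l-1}$. Let $x_1,\dots,x_N$ be the queries of this run, and $x_{N+1}$ its output.

Condition on the Bernoulli variables and on the algorithm's random seed. By induction, using the last paragraph of Section D.4, $x_l$ is a function of $u_1,\dots,u_{k_{l-1}}$. Given these vectors, each later $u_v$ is uniform on the unit sphere of their orthogonal complement. Chebyshev's inequality gives, for $v>k_{l-1}$,
$$\mathbb P\big(\|x_l\|\le e^{2T},\ |y_v(x_l)|>\eta\big)\le\frac{e^{4T}}{w_v\eta^2(d-M)} .$$

Choose $\eta$ small enough that $N\eta\le1/8$ as well. Then choose $d$ so that the union of these events, over $l\le N+1$ and $v$, has probability at most $1/8$. With probability at least $1/2$, none of them occurs, every $Z$ vanishes, and $k_N<M$.

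On that event the real and idealized runs coincide. Indeed, inside the ball of radius $e^{2T}$ both oracles select the same stop, and outside it both return $\lambda x$. The output then satisfies the condition in (10).

For some frame, the expected error is therefore at least $1/(6144m^2)$. Take $\varepsilon=1/(7000m^2)$, $L=28\bar Q$, $R^2=J+1$, and $V$ as in (11). These satisfy $LR^2/\varepsilon\le\Lambda\bar Q$ and $V/\varepsilon\le\Lambda t$, which proves the proposition. ∎

### D.6 Proof of Theorem 3

**General functions.** Let $Q$ be large, and put $(Q_0,t_0)=(Q,t)/(\log Q)^7$. Iterate (3) to obtain $(Q_i,t_i,n_i,r_i)$. Stop at the first index $J$ for which $n_J=\sqrt{Q_J}$ or $Q_J<2$. Lemma 2 gives
$$Q_i\ge1\ \ (i\le J),\qquad n_{i+1}=n_i/\sqrt{Q_i}\ \ (i<J),\qquad 2^J\le2\log_2Q.$$

For $i<J$, set $\beta_{i+1}=\beta_i/r_i$ and $K_i=\lfloor\sqrt{Q_i}\rfloor$. Set $K_J=2\lfloor\sqrt{Q_J}\rfloor$. The $\beta_i$ are nondecreasing, since $r_i\le1$. By induction,
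$$t_i=t_0/\beta_i,\qquad \beta_iQ_i\prod_{j<i}\sqrt{Q_j}=Q_0 .$$
Hence $\beta_iK_iP_i\le\bar Q:=4Q_0$. Also $P_i\ge2^{-J-1}\sqrt{Q_i}\,n_0/n_i$.

We apply Proposition 1 with noise parameter $t_0$, and bound each term of the minimum defining $\bar n$.

- For $i<J$, we have $t_0\beta_{i+1}/\beta_i^2=t_i/r_i=n_i/\sqrt{Q_i}$.
- For $i=J$, we have $t_0\beta_{J+1}/\beta_J^2=t_J$. The stopping rule and Lemma 2(1) give $\max\{1,t_J\}\ge n_J/\sqrt{2Q_J}$.

It follows that
$$\bar n\ge2^{-J-2}n_0\ge\frac{\Psi(Q,t)}{8(\log_2Q)(\log Q)^{14}}.$$
For large $Q$, we have $4\Lambda\le(\log Q)^7$, so $\Lambda\bar Q\le Q$ and $\Lambda t_0\le t$. Since $J=O(\log\log Q)$, Proposition 1 gives the first bound of the theorem.

**Stable Hessians.** Take $J=0$, $K_0=\lfloor\kappa/(\log\kappa)^7\rfloor$, $\bar Q=K_0^2$ and $t_0=t/(\log\kappa)^7$. For large $\kappa$, we have $\Lambda\le(\log\kappa)^7$. Thus $\Lambda K_0\le\kappa$, $\Lambda\bar Q\le\kappa^2\le Q$ and $\Lambda t_0\le t$. Proposition 1 gives
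$$\mathcal N_\kappa(Q,t)\ge\frac{K_0t_0}{32}\ge\frac{\kappa t}{(\log\kappa)^{16}}.\qquad∎$$
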